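# What Makes an Ensemble Hard to Explain? One System of Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Amir, Zehavi and Katz (ICML 2025) proved two separations for the complexity of explaining ensembles. A single decision tree or linear model is easier to explain than an ensemble of them, and a fixed number of trees is easier to explain than the same number of linear models. We give a short, self-contained proof of both theorems. All the lower bounds come from one system of linear equations, built directly from a 3-CNF formula. Summing the squares of its residuals gives an ensemble of constant-size base models. Reading the residuals as digits of one integer gives an ensemble of two linear models. In particular, finding a minimum sufficient reason is $\Sigma_2^P$-hard for two linear models, where the original proof needs five, and for base models that read only two features. Both constants are optimal unless $\mathrm P=\mathrm{NP}$.

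## 1. Introduction

A vote among simple classifiers can be much harder to explain than any one of the voters. Bassan et al. (2025) made this precise for five explanation queries, and showed how the difficulty depends on the type, size and number of the base models.

Their longest arguments concern minimum sufficient reasons. For tree ensembles, they start from the Shortest Implicant Core problem of Umans (2001) and eliminate variables from a DNF. For a constant number of linear models, they pass through three versions of Generalized Subset Sum to reach an ensemble of five perceptrons. The other queries use further reductions from tautology, vertex cover, subset sum and model counting.

**Our Contributions.** We reprove both theorems of that paper, for all the queries they cover and for both majority and weighted voting. One construction replaces all the reductions above. The only hardness results we import are the textbook ones for 3-CNF formulas.

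### 1.1 Negative Complexity Corollaries

- **Two features per base model suffice.** All five lower bounds hold when every voter is a conjunction of at most two features or the negation of one.
- **Two linear models suffice.** All five lower bounds hold for $k$ linear models, for every fixed $k\ge2$.

### 1.2 Positive Complexity Corollaries

- **A few trees behave like one tree.** The single-tree algorithms apply to $k$ trees with at most $m$ leaves each, in time $m^k$ times a polynomial.

The main text states and sketches the results. The appendix has the complete proofs.

## 2. Preliminaries

**Complexity Classes.** Hardness refers to polynomial-time many-one reductions for decision problems, and to polynomial-time Turing reductions for numerical problems. The two separation theorems assume $\mathrm{NP}\neq\Sigma_2^P$, which implies $\mathrm P\ne\mathrm{NP}$. The propositions are unconditional.

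A problem with parameter $k$ and input length $N$ is in XP if it can be solved in time $N^{h(k)}$ for a computable $h$. XNP is the nondeterministic analogue. A problem is para-$\mathcal K$-hard if it is $\mathcal K$-hard for some fixed $k$.

We use three classical facts about CNF formulas $\psi$ with at most three literals per clause:

1. Deciding satisfiability is NP-complete (Karp, 1972).
2. Counting satisfying assignments is #P-complete (Valiant, 1979).
3. Deciding $\exists\alpha\,\forall\beta\,\neg\psi(\alpha,\beta)$ is $\Sigma_2^P$-complete (Stockmeyer, 1976; Wrathall, 1976).

**Setting.** We explain the prediction of a classifier $f:\{0,1\}^n\to\{0,1\}$ at a point $x$. The point $(x_S;z_{\bar S})$ agrees with $x$ on $S\subseteq[n]$ and with $z$ elsewhere. We write $\mathbf 1[E]$ for the indicator of a condition $E$.

## 3. Base-Model and Explanation Types

### 3.1 Ensemble and Base-Model Types

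A *decision tree* tests one feature at each internal node, never twice on a path, and has leaves labelled 0 or 1. A *linear model*, or perceptron, is $\mathbf 1[w\cdot z+b\ge0]$ with rational coefficients written in binary. It is also a ReLU network with no hidden layer. Features that a base model ignores do not count towards its size.

The *majority vote* of $f_1,\dots,f_k$ outputs 1 when at least $\lceil k/2\rceil$ of them do. A *weighted vote* is $\mathbf 1[\sum_j\omega_jf_j(z)\ge\theta]$, with rational $\omega_j$ and $\theta$. Every result below holds for both rules, whether $\theta$ is arbitrary or fixed to 0.

### 3.2 Explanation Types

**Sufficient Reasons.** A set $S$ is *sufficient* if $f(x_S;z_{\bar S})=f(x)$ for all $z$.

> **CSR (Check Sufficient Reason).** Given $f,x,S$, is $S$ sufficient?
>
> **MSR (Minimum Sufficient Reason).** Given $f,x,d$, is some set of size at most $d$ sufficient?
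>
> **CC (Count Completions).** Given $f,x,S$, count the points $z$ with $z_S=x_S$ and $f(z)=f(x)$.

Reporting CC as a fraction of $2^{n-|S|}$ gives an equivalent problem.

**Contrastive Explanations.** A set is *contrastive* if its complement is not sufficient.

> **MCR (Minimum Change Required).** Given $f,x,d$, is some set of size at most $d$ contrastive?

**Shapley Values.** Let $z$ have independent coordinates with given rational probabilities, and put $v(S)=\mathbb E\,f(x_S;z_{\bar S})$.

> **SHAP.** Given $f,x,i$ and the distribution, compute
> $$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\big(v(S\cup\{i\})-v(S)\big).$$

We use the efficiency identity $\sum_i\phi_i=f(x)-\mathbb E f$ (Shapley, 1953).

Call a class of classifiers **fully hard** if, on that class, CSR is coNP-complete, MCR is NP-complete, MSR is $\Sigma_2^P$-complete, CC is #P-complete and SHAP is #P-hard.

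## 4. Ensemble vs. Base-Model Interpretability

We compare classes using the notion of Barceló et al. (2020).

**Definition 1.** A class $\mathcal C_1$ is *strictly more c-interpretable* than $\mathcal C_2$ for a query $Q$ if there are complexity classes $\mathcal K_1\subsetneq\mathcal K_2$ such that $Q$ on $\mathcal C_1$ lies in $\mathcal K_1$ and $Q$ on $\mathcal C_2$ is $\mathcal K_2$-hard. For numerical queries, the comparison is between polynomial time and #P-hardness.

| Query | $k\ge1$ trees, $k$ fixed | One linear model | $k\ge2$ linear models, $k$ fixed | Many two-feature models |
|---|---|---|---|---|
| CSR | PTIME | PTIME | coNP-C | coNP-C |
| MCR | PTIME | PTIME | NP-C | NP-C |
| MSR | in NP | PTIME | $\Sigma_2^P$-C | $\Sigma_2^P$-C |
| CC | PTIME | #P-C | #P-C | #P-C |
| SHAP | PTIME | #P-H | #P-H | #P-H |

*Table 1. The bounds proved in this paper (C: complete, H: hard).*

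### 4.1 One Source of Hardness

**Definition 2.** An *equation classifier* is given by affine forms $r_1,\dots,r_M$ on $\{0,1\}^n$ whose coefficients, including the constant terms, are integers in $[-3,3]$. It outputs 0 on the *solutions* of $r_1(z)=\dots=r_M(z)=0$, and 1 elsewhere.

**Proposition 1.** *Equation classifiers are fully hard.*

*Proof Sketch.* If $x=\mathbf 0$ is not a solution, a set is sufficient exactly when it meets the support of every solution. Given a formula with $\ell$ existential variables, we encode its satisfying assignments as solutions and plant $\ell$ more solutions with disjoint supports. A sufficient set of size $\ell$ must spend its whole budget on these supports, and its choices spell out the existential assignment. The case $\ell=0$ handles the other four queries (Appendix A).

### 4.2 The Gap for Simple Base Models

A *two-feature model* is a function $\mu$ or $1-\mu$, where $\mu=\prod_{i\in I}z_i$ and $|I|\le2$. Taking $I=\emptyset$ gives the constants. Each such function is a decision tree with at most two internal nodes. Each is also a linear model, since
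$$\mu=\mathbf 1\Big[\sum_{i\in I}z_i-|I|\ge0\Big],\qquad 1-\mu=\mathbf 1\Big[|I|-1-\sum_{i\in I}z_i\ge0\Big].$$

**Proposition 2.** *Ensembles of decision trees, of linear models and of ReLU networks are each fully hard, even when every base model is a two-feature model.*

*Proof Sketch.* An equation classifier equals $\mathbf 1[\sum_jr_j^2-1\ge0]$. We let the monomials of this quadratic polynomial vote (Appendix B).

The matching upper bounds are known. Appendix C proves them for completeness.

**Proposition 3.** *For one decision tree, CSR, MCR, CC and SHAP are solvable in polynomial time, and MSR is in NP. For one linear model, CSR, MCR and MSR are solvable in polynomial time.*

Comparing Propositions 2 and 3 query by query gives the first theorem.

**Theorem 1** (Bassan et al., 2025). *For each of the five queries, single decision trees are strictly more c-interpretable than tree ensembles. For CSR, MCR and MSR, single linear models are strictly more c-interpretable than ensembles of linear models.*

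## 5. Impact of Base-Model Size and Count

### 5.1 The Size of the Base Models

The base models in Proposition 2 have constant size. Parameterized by the size of the largest base model, CSR is therefore para-coNP-hard, MCR is para-NP-hard, MSR is para-$\Sigma_2^P$-hard, and CC and SHAP are para-#P-hard.

One feature per base model would not suffice, unless $\mathrm P=\mathrm{NP}$. A function of one Boolean feature is affine, so a vote of such functions is a single linear model, to which Proposition 3 applies.

### 5.2 The Number of Linear Models

**Proposition 4.** *For every fixed $k\ge2$, ensembles of $k$ linear models are fully hard. So are single ReLU networks with two hidden neurons. CC and SHAP are #P-hard already for one linear model.*

*Proof Sketch.* Treat the residuals $r_j$ as digits of an integer $L$ in a large base. The system fails exactly when $L\ge1$ or $L\le-1$, and each of these tests is a linear model (Appendix D).

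### 5.3 The Number of Decision Trees

**Proposition 5.** *For ensembles of $k$ trees with at most $m$ leaves each, CSR, MCR, CC and SHAP are solvable in time $m^k\cdot\mathrm{poly}(N)$, where $N$ is the input length. MSR is solvable nondeterministically in the same time. Thus, with parameter $k$, the first four queries are in XP and MSR is in XNP.*

*Proof Sketch.* Intersecting the leaves of the trees gives at most $m^k$ subcubes on which the ensemble is constant. The single-tree algorithms need only such a list (Appendix E).

### 5.4 Trees vs. Linear Models

**Theorem 2** (Bassan et al., 2025). *For each of the five queries, ensembles of $k$ decision trees are strictly more c-interpretable than ensembles of $k$ linear models. This holds with $k$ as a parameter, and also for every fixed $k\ge2$.*

*Proof.* Fix $k\ge2$. For trees, Proposition 5 puts CSR, MCR, CC and SHAP in polynomial time and MSR in NP. For linear models, Proposition 4 makes these queries hard for coNP, NP, #P, #P and $\Sigma_2^P$, respectively.

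With $k$ as a parameter, the same propositions give membership in XP (XNP for MSR) against hardness for the corresponding para-classes. This is the comparison made by Bassan et al. It is strict because XP and XNP algorithms for linear ensembles, run at $k=2$, would give $\mathrm P=\mathrm{NP}$ and $\mathrm{NP}=\Sigma_2^P$, respectively. ∎

## 6. Practical Implications

Limiting tree depth to two, or limiting an ensemble to two linear models, does not lower the worst-case complexity class of any of the five queries. Limiting the number of trees does, and it lets one reuse the algorithms for a single tree.

## 7. Related Work

**Explaining Ensembles.** The two theorems are due to Bassan et al. (2025). We also borrow their use of two opposite perceptrons to test an equality, which they apply to CSR and MCR. Padding a vote with constant voters appears in Izza and Marques-Silva (2021). Ordyniak et al. (2024) give lower bounds and XP algorithms for majority votes of trees, and Bassan et al. enumerate tuples of leaves as we do.

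Proposition 3 collects results of Barceló et al. (2020), Marques-Silva et al. (2020), Van den Broeck et al. (2022) and Arenas et al. (2023). The link between SHAP and model counting comes from the last two papers. Our integral for Shapley values is that of Owen (1972).

**Minimum Sufficient Reasons.** Audemard et al. (2022) state $\Sigma_2^P$-completeness for random forests. Bassan et al. point out a gap in that reduction: an explanation may fix features that were meant to stay free. Our planted solutions rule this out. Refaeli et al. (2026) prove $\Sigma_2^P$-hardness for neural additive models of constant interaction order. Amadori et al. (2026) show that recognizing a subset-minimal reason is $D^P$-hard for forests with two internal nodes per tree.

**Blocking Problems.** Grüne and Wulf (2025) prove that it is $\Sigma_2^P$-complete to decide whether few items meet every solution of a subset-sum instance. Combined with the two-perceptron test, their theorem gives another route to the MSR part of Proposition 4. That route uses a general completeness theorem for blocking problems with protected elements, followed by gadgets that simulate the protection. Our reduction needs neither step, and its bounded coefficients also yield the result for trees.

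Forcing a choice of literals with a tight budget is a familiar device; see Liberatore (2002, Theorem 3). Merging equations by positional notation (Karp, 1972) or by a sum of squares (see Lucas, 2014) is also standard. Our contribution is the system in Appendix A and the observation that it supplies every lower bound at once.

## 8. Limitations and Future Work

Like the original theorems, ours concern Boolean features and binary outputs. We do not revisit the W-hierarchy classifications or the pseudo-polynomial algorithms of Bassan et al., since neither theorem needs them. It would be interesting to know whether equation classifiers also give short proofs for probabilistic sufficient reasons.

## 9. Conclusion

Many tiny voters can test a system of linear equations, and so can two linear models. This one ability accounts for the lower bounds behind both separations. A fixed number of trees remains easier to explain because it divides the inputs into only polynomially many subcubes.

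# Appendix

## A. Proof of Proposition 1

**Membership.** The following holds for any class of classifiers that can be evaluated in polynomial time, and so for every class in this paper. A point $z$ with $f(z)\ne f(x)$ refutes CSR if it agrees with $x$ on $S$. It certifies MCR if it differs from $x$ in at most $d$ places. MSR has the form $\exists S\,\forall z$ with a polynomial-time test, and CC counts the points that pass such a test. These queries therefore lie in coNP, NP, $\Sigma_2^P$ and #P, respectively.

**The construction.** Let $\psi(\alpha,\beta)$ be a 3-CNF formula, with $\alpha=(\alpha_1,\dots,\alpha_\ell)$ and $\ell\ge0$. Introduce these Boolean features:

- one feature $g$;
- a triple $T_i=\{u_i,u_i',e_i\}$ for each variable $\alpha_i$;
- a feature $y_j$ for each variable $\beta_j$;
- two features $s_C,t_C$ for each clause $C$.

Assign a linear form to each literal:
$$\langle\alpha_i\rangle=u_i-e_i,\qquad\langle\neg\alpha_i\rangle=u_i'-e_i,\qquad\langle\beta_j\rangle=y_j,\qquad\langle\neg\beta_j\rangle=g-y_j.$$
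Let $f$ be the equation classifier of the system
$$g+e_1+\dots+e_\ell=1,\tag{1}$$
$$u_i+u_i'=g+2e_i\qquad\text{for each } i\in[\ell],\tag{2}$$
$$\sum_{\lambda\in C}\langle\lambda\rangle=g+s_C+2t_C\qquad\text{for each clause }C.\tag{3}$$
After moving all terms to one side, every coefficient lies in $[-3,3]$.

Take $x=\mathbf 0$. It violates (1), so $f(x)=1$. Hence *a set $S$ is sufficient if and only if no solution vanishes on $S$.* We need two facts about solutions.

**(a)** *For each $i$, the indicator vector of $T_i$ is a solution.* It satisfies (1) and (2), and it makes every term of (3) zero.

**(b)** *The solutions with $g=1$ have $e=\mathbf 0$ and $u'=\mathbf 1-u$. They correspond bijectively to the satisfying assignments of $\psi$, via $(\alpha,\beta)=(u,y)$.* Indeed, when $g=1$, equations (1) and (2) say exactly that $e=\mathbf 0$ and $u'=\mathbf 1-u$. Then $\langle\lambda\rangle$ is the truth value of $\lambda$ under $(u,y)$, so (3) says that $C$ has $1+s_C+2t_C$ true literals. Exactly one pair $(s_C,t_C)$ achieves this if $C$ is satisfied, and none does otherwise.

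**Hardness of MSR.** We show that $\exists\alpha\,\forall\beta\,\neg\psi(\alpha,\beta)$ holds if and only if some set of size at most $\ell$ is sufficient.

Suppose $\psi(\alpha,\cdot)$ is unsatisfiable, and let
$$S=\{u_i:\alpha_i=0\}\cup\{u_i':\alpha_i=1\}.$$
A solution vanishing on $S$ has $u_i+u_i'\le1$ for every $i$. Thus $e=\mathbf 0$ by (2), and $g=1$ by (1). By (b), $u'=\mathbf 1-u$, which forces $u=\alpha$, and $(\alpha,y)$ satisfies $\psi$. This is a contradiction, so $S$ is a sufficient set of size $\ell$.

Conversely, let $S$ be sufficient with $|S|\le\ell$. By (a), it meets each of the $\ell$ disjoint triples $T_i$. It therefore consists of one feature from each triple and nothing else. Put $\alpha_i=0$ if $u_i\in S$, and $\alpha_i=1$ otherwise. Suppose $(\alpha,\beta)$ satisfies $\psi$ for some $\beta$. The solution given by (b) has
$$(u_i,u_i',e_i)=\begin{cases}(0,1,0)&\text{if }u_i\in S,\\(1,0,0)&\text{if }u_i'\in S\text{ or }e_i\in S.\end{cases}$$
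It vanishes on $S$, a contradiction. Hence $\psi(\alpha,\cdot)$ is unsatisfiable.

**Hardness of the other queries.** Take $\ell=0$. Then (1) forces $g=1$, so by (b) the number of solutions equals the number $\#\psi$ of satisfying assignments. With $n$ the number of features:

- **CSR:** the empty set is sufficient if and only if $\#\psi=0$.
- **MCR:** a contrastive set of size at most $n$ exists if and only if $\#\psi>0$.
- **CC:** the answer for $S=\emptyset$ is $2^n-\#\psi$.
- **SHAP:** under the uniform distribution, $\sum_i\phi_i=1-\mathbb Ef=\#\psi/2^n$.

The three facts in Section 2 now give all five lower bounds. ∎

## B. Proof of Proposition 2

By Proposition 1, it suffices to rewrite an equation classifier $f$ as a vote of two-feature models in polynomial time.

The residuals are integers, so $f=\mathbf 1[R\ge0]$ for
$$R=r_1^2+\dots+r_M^2-1.$$
Expand $R$, use $z_i^2=z_i$, and replace integer coefficients by repeated terms. This writes $R$ as a sum of at most $9M(n+1)^2+1$ terms $\pm\mu$, where each $\mu$ is a product of at most two features. This is already a weighted vote with $\theta=0$.

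A majority vote of $f_1,\dots,f_k$ outputs 1 exactly when its margin $\sum_j(2f_j-1)$ is nonnegative. For each term $+\mu$, take the two voters $\mu$ and $1$, which add $2\mu$ to the margin. For each term $-\mu$, take the voters $1-\mu$ and $0$, which add $-2\mu$. The total margin is $2R$, so the majority vote equals $f$. ∎

## C. Proof of Proposition 3

**Decision trees.** A *cell* is a subcube $\{z:z_I=\sigma\}$. Suppose $f$ is given by a list of cells that partition $\{0,1\}^n$, each labelled with the constant value of $f$ on it. The leaves of a tree form such a list, and we use nothing else about trees.

For a cell, let $D=\{i\in I:\sigma_i\ne x_i\}$. The number of its points that agree with $x$ on $S$ is $2^{n-|I\cup S|}$ if $D\cap S=\emptyset$, and 0 otherwise.

- **CC** is the sum of these numbers over the cells labelled $f(x)$.
- **CSR** asks whether that sum equals $2^{n-|S|}$.
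- **MSR** is solved by guessing $S$ and checking CSR.
- **MCR** asks whether some cell labelled $1-f(x)$ has $|D|\le d$.

Shapley values are linear in $f$, so for **SHAP** it suffices to treat the indicator of one cell. For $j\in I$, put $a_j=\mathbf 1[x_j=\sigma_j]$ and $q_j=\Pr[z_j=\sigma_j]$. For $j\notin I$, put $a_j=q_j=1$. By independence, $v(S)=\prod_{j\in S}a_j\prod_{j\notin S}q_j$. The weight of $S$ in $\phi_i$ is the Beta integral $\int_0^1\tau^{|S|}(1-\tau)^{n-1-|S|}\,d\tau$. Summing over $S$ gives
$$\phi_i=(a_i-q_i)\int_0^1\prod_{j\ne i}\big(\tau a_j+(1-\tau)q_j\big)\,d\tau.$$
The integrand is a product of $n-1$ rational linear polynomials in $\tau$. It can be expanded and integrated exactly in polynomial time.

**Linear models.** Scale $w$ and $b$ to integers. If $f(x)=0$, replace $(w,b)$ by $(-w,-b-1)$. This complements $f$ and preserves its sufficient sets. We may therefore assume $\gamma=w\cdot x+b\ge0$.

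Freeing feature $i$ lets the score drop by up to $\delta_i=\max\{0,w_i(2x_i-1)\}$, independently of the other features. Thus $S$ is sufficient exactly when $\sum_{i\notin S}\delta_i\le\gamma$, and contrastive exactly when $\sum_{i\in S}\delta_i>\gamma$. The first test decides CSR. For MSR and MCR, apply the respective test to the $\min\{d,n\}$ features with the largest $\delta_i$. ∎

## D. Proof of Proposition 4

Let $f$ be an equation classifier. Put $B=3n+4$, so that $|r_j(z)|<B$ for all $j$ and $z$, and define
$$L=\sum_{j=1}^MB^{j-1}r_j.$$
This affine form has integer coefficients of polynomial bit length, and it vanishes on every solution. If $z$ is not a solution, let $j$ be the least index with $r_j(z)\ne0$. Then $L(z)/B^{j-1}\equiv r_j(z)\not\equiv0\pmod B$, so $L(z)\ne0$. Consequently,
$$f=f_1+f_2,\qquad f_1=\mathbf 1[L-1\ge0],\qquad f_2=\mathbf 1[-L-1\ge0].$$
Each claim now follows from Proposition 1.

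**Majority voting.** Add $k-2$ constant voters to $f_1$ and $f_2$, of which exactly $\lceil k/2\rceil-1$ output 1. This is possible for every $k\ge2$. The majority outputs 1 exactly when $f_1$ or $f_2$ does, so it equals $f$.

**Weighted voting.** Give weight $-1$ to $f_1$ and $f_2$, give weight 0 to the other voters, and take $\theta=0$. The vote equals $1-f$. Complementing a classifier negates its Shapley values and preserves the answers to the other four queries.

**One network.** We have $f=\mathbf 1[\mathrm{ReLU}(L)+\mathrm{ReLU}(-L)-1\ge0]$.

**One linear model.** Under the uniform distribution, $\mathbb Ef=\mathbb Ef_1+\mathbb Ef_2$, and computing $\mathbb Ef$ is #P-hard by Appendix A. Each $\mathbb Ef_j$ can be recovered from the CC query on $f_j$ with $S=\emptyset$. It can also be recovered from the Shapley values of $f_j$, by efficiency. ∎

## E. Proof of Proposition 5

Choose one leaf from each tree, in all of the at most $m^k$ ways. Discard a choice if two of its paths give different values to the same feature. Each remaining choice defines a cell on which every tree, and hence the vote, is constant. These cells partition $\{0,1\}^n$, because every point reaches exactly one leaf in each tree.

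The algorithms of Appendix C spend polynomial time per cell. Applying them to this list gives the stated bounds. ∎
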